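\documentclass[reprint,amsfonts,amssymb,amsmath,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dya}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\id}{\openone}
\newcommand{\ad}{^{\dagger}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\ev}{\boldsymbol{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}

\begin{document}

\title{Classical Shadows Can Replace Lossy Depolarized Qubits up to a Sharp Threshold}
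\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows are used to build surrogates of Quantum Convolutional Neural Networks (QCNNs), but the case for these surrogates rests on random parameters or on easy data. We ask how much noise on a model's inputs allows one to drop both assumptions. Suppose that each input qubit arrives with probability $p$, that losses are flagged, and that depolarization shrinks Bloch vectors by a factor $\lambda$. We prove that if $3p\lambda^2\leq 1-\lambda$, then one Pauli shadow of the noiseless data estimates the output of any noisy-input model, on any state, without bias and with no more variance than one shot of the model. This region extends beyond the entanglement-breaking point $\lambda=1/3$. It reaches $\lambda=(\sqrt{13}-1)/6\approx0.434$ without loss, and any $\lambda<1$ with enough loss. The result persists when part of the data is held in a clean quantum register, and in that setting the threshold is sharp. Above it, there are two states that an efficient model classifies from one noisy copy, while every protocol that begins by measuring the qubits exposed to noise needs exponentially many copies. Without a clean register, we locate the threshold in $p$ for Pauli shadows within a factor of three. The general replacement is information-theoretic, but for one-dimensional QCNNs below the threshold it gives a polynomial-time surrogate for the entire training landscape. Finally, we show that in a tree QCNN each random pooling layer can stand in for a loss of $20\%$ in the sufficient condition.
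\end{abstract}

\maketitle

\section{Introduction}

A central promise of Quantum Machine Learning (QML) is that processing quantum data coherently can be much more effective than measuring it first~\cite{huang2022experiments}. This promise has been challenged by classical surrogates, which collect classical shadows of the data~\cite{huang2020predicting} and then imitate a variational model without running it~\cite{cerezo2023does}. Quantum Convolutional Neural Networks (QCNNs)~\cite{cong2019quantum} are a prominent case. Bermejo \textit{et al.}~\cite{bermejo2024qcnn} showed that randomly initialized QCNNs respond mainly to low-bodyness observables. They also found that the usual benchmarks are ``locally-easy'', meaning that such observables suffice to classify them, and they trained surrogates that match QCNNs on those benchmarks.

The rigorous guarantees behind this picture hold on average over the parameters~\cite{angrisani2024classically}. They do not cover trained circuits~\cite{chang2026cost}, for which truncated surrogates can struggle~\cite{bespalova2026benchmarking}. Some assumption is unavoidable. A QCNN that computes a parity separates the states $(\id\pm Z^{\otimes n})/2^n$ in one shot, whereas Pauli shadows need $\Omega(3^n)$ copies. Stronger separations are known for general measure-first protocols~\cite{gyurik2023limitations,goldar2026adaptive}. These examples, however, assume that the data reach the model intact. Quantum data must be transmitted or stored before they are processed, while a shadow can be taken at the source. We are therefore led to ask: \textit{How good must the link between data and model be for any model, on any dataset, to outperform classical shadows?}

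There is one obvious sufficient condition for shadows to win. If the noise is entanglement breaking~\cite{horodecki2003entanglement}, then it is itself a measurement followed by a state preparation. For a depolarizing channel that shrinks Bloch vectors by $\lambda$, this happens at $\lambda\leq1/3$. There are reasons to expect that nothing more can be said. Local hidden state models reproduce single-qubit measurements beyond this point~\cite{werner1989quantum,wiseman2007steering}, but they fail for many qubits, since every entangled two-qubit state is steerable given enough copies~\cite{quintino2016superactivation}. Moreover, among recent studies of noisy quantum learning~\cite{kannan2026fault,absence2026,chen2026survives}, Ref.~\cite{chen2026survives} finds that learning survives any memory loss short of total. It leaves open whether, for its task, Pauli noise can be tolerated up to the entanglement-breaking point.

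Here we show that, for estimating expectation values and for classification, the advantage ends strictly earlier. Let each qubit pass once through a depolarizing channel and arrive with probability $p$, with losses flagged. We prove that whenever
\begin{equation}\label{eq:threshold}
3p\lambda^2\leq 1-\lambda\,,
\end{equation}
one Pauli shadow of the noiseless data is at least as good as one shot of any model that receives the noisy data. There is no restriction on the architecture, the parameters, the number of qubits or the input state. The model may even hold another part of the data in a clean quantum register, provided that the surrogate does too. In this setting we prove that Eq.~\eqref{eq:threshold} is exactly the threshold. As soon as it fails, noisy qubits can be exponentially more useful than the outcome of any measurement on the noiseless ones.

We then return to QCNNs. In one dimension, and under Eq.~\eqref{eq:threshold}, we obtain an efficient surrogate that is accurate at every point of the landscape, for datasets that need not be locally-easy. We also show that random pooling layers can play the role of the loss. A constant number of them, followed by any fixed amount of depolarizing noise, is enough for the information-theoretic replacement to hold, whatever the later layers do.

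Our entropic statement is an instance of the ``less noisy'' order on channels~\cite{csiszar1978broadcast,watanabe2012private,hirche2022contraction,belzig2024reverse}. Our separation is a form of data hiding~\cite{divincenzo2002hiding,lupo2016hiding}, amplified by standard tools from secret-key agreement. To our knowledge, the new ingredients are an operator inequality for shadows that survives tensor products, and a matching converse against arbitrary collective measurements.

\section{Framework}

In this section we describe the learning setting and the noise model, and then specify what it means to replace qubits by shadows.

\subsection{Supervised learning with noisy inputs}

A dataset consists of states $\rho_i$ with labels $y_i=\pm1$. Each state lives on two registers. The register $A$ has $n$ qubits and is exposed to noise. The \textit{clean register} $B$ is not, and it may be absent. For instance, $A$ can be the part of the data that has to wait in a memory until $B$ arrives. The setting of Ref.~\cite{bermejo2024qcnn}, where the surrogate is fully classical, corresponds to having no $B$.

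Let $\DC_\lambda(\rho)=\lambda\rho+(1-\lambda)\Tr[\rho]\,\id/2$. Each qubit of $A$ independently undergoes the channel
\begin{equation}\label{eq:noise}
\NC(\rho)=p\,\DC_\lambda(\rho)+(1-p)\Tr[\rho]\,\dya{\perp}\,,
\end{equation}
where $0<p\leq1$, $0\leq\lambda\leq1$, and $\ket{\perp}$ is a third level that flags a loss. For every $p$, this channel is entanglement breaking if and only if $\lambda\leq1/3$.

The model is a channel $\Phi_{\thv}$ acting on the noisy qubits and on $B$, followed by the measurement of an observable $O$ with $\|O\|\leq1$. Its prediction is
\begin{equation}\label{eq:prediction}
f_{\thv}(\rho)=\Tr\!\big[O\,\Phi_{\thv}\big(\NC^{\otimes n}(\rho)\big)\big]\,.
\end{equation}
The channel $\Phi_{\thv}$ is noiseless and can read the loss flags. It may be a QCNN or an arbitrary quantum computation. We omit identity channels from the notation throughout.

\subsection{Notions of classical simulability}

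A Pauli shadow~\cite{huang2020predicting} measures each qubit of $A$ in a uniformly random Pauli basis. Its outcome $s$ is a list of Pauli eigenstates $\ket{s_j}$, with measurement operator and snapshot
\begin{equation}\label{eq:shadow}
M_s=\bigotimes_{j}\frac{\dya{s_j}}{3}\,,\quad
\widehat\rho_s=\bigotimes_{j}\big(3\dya{s_j}-\id\big)\,.
\end{equation}
The shadow is taken before the noise.

The \textit{shadow surrogate} evaluates the model on the snapshot. Without a clean register, it outputs the number $f_{\thv}(\widehat\rho_s)$, defined by linearity. This is the standard shadow estimator, with no truncation in bodyness. Ref.~\cite{bermejo2024qcnn} suggests evaluating untruncated measurement-based QCNNs on shadows with tensor networks, but does not bound the number of shadows needed. With a clean register, inserting $\widehat\rho_s$ in place of $A$ leaves an observable on $B$, and the surrogate measures it.

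For lower bounds we allow much more. A \textit{measure-first protocol} applies an arbitrary joint measurement to the noiseless $A$ registers of all its copies. It then applies an arbitrary joint measurement, which may depend on the first outcome, to the $B$ registers. It knows the dataset and has unlimited computing power. Its only limitation is that $A$ must become classical before $B$ is accessed.

\section{Locating the threshold}

We now present the main results. Their formal statements and proofs are in the appendices.

\subsection{Below the threshold}

\begin{result}[Informal]\label{res:below}
Suppose that $3p\lambda^2\leq1-\lambda$. For every model and every input state, the shadow surrogate is unbiased, and its variance is at most that of one shot of the model. Moreover, the shadow and $B$ contain at least as much mutual information about any label as the noisy qubits and $B$.
\end{result}

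The reason is a comparison between two sources of variance. Take one qubit, and let the model's observable have traceless part $\sum_a x_a\sigma_a$ when the qubit arrives. The noise multiplies these coefficients by $p\lambda$. Estimating the resulting observable in a random basis therefore adds at most $3p^2\lambda^2\sum_a x_a^2$ to its variance. The model pays a price too. With probability $p(1-\lambda)$ it receives a maximally mixed qubit with no flag, which adds at least $p(1-\lambda)\sum_a x_a^2$. Equation~\eqref{eq:threshold} says that the first cost does not exceed the second. The key observation is that both estimates remain true when the $x_a$ are arbitrary non-commuting operators on the other qubits. We can thus replace the qubits one at a time, and the errors do not accumulate.

In particular, suppose that some model classifies a dataset with margin $\gamma$, so that $y_if_{\thv}(\rho_i)\geq\gamma$ for all $i$. Then $\OC(\gamma^{-2})$ shadows classify each state with high probability. Result~\ref{res:below} also covers models that act jointly on $k$ noisy copies, since a shadow of $\rho^{\otimes k}$ is just $k$ shadows of $\rho$. Encoding the data before the noise does not help the model either, as the surrogate can take its shadow after the same encoder.

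These datasets need not be locally-easy. The uniform mixtures over two cosets of a random linear code of small constant rate remain distinguishable after the noise whenever $\lambda>0$, although their marginals agree up to a bodyness proportional to $n$. Nor does the noise have to destroy entanglement. At $\lambda=0.9$ and $p=0.04$, the link distributes heralded Bell pairs of fidelity $0.925$ and still satisfies Eq.~\eqref{eq:threshold}.

\subsection{Above the threshold}

One might expect that a better estimator, or an entangled measurement, would enlarge this region. That is not the case.

\begin{result}[Informal]\label{res:above}
Suppose that $3p\lambda^2>1-\lambda$. There are two states, with a clean register of $\OC(n)$ qubits, that a polynomial-time model classifies from one noisy copy with error $e^{-\Omega(n)}$. Every measure-first protocol needs $e^{\Omega(n)}$ copies to classify them with probability $2/3$.
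\end{result}

The proof starts from one qubit paired with a four-level system in $B$. A random sign is stored in a weak coherence between a rarely occupied level and the other three. In a suitable limit, the noisy qubit reveals $3p\lambda^2/(1-\lambda)$ times as much information about the sign as the best measurement does. We then take $n$ such pairs, and add a classical record from which the label can be read once all the signs are known. The record contains just enough help for the model to recover them.

The main difficulty is to exclude collective measurements, including those that only occasionally reveal a lot. We do this by bounding a R\'enyi entropy one site at a time. The bound uses the separability of the pairs, together with two properties of each pair that survive conditioning on any measurement outcome.

Results~\ref{res:below} and~\ref{res:above} leave no intermediate regime. For the noise in Eq.~\eqref{eq:noise}, and with clean registers allowed, either Pauli shadows always replace the noisy qubits with no overhead, or every measurement can fail exponentially.

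\subsection{Models without a clean register}

Result~\ref{res:below} applies when $B$ is absent, but the states of Result~\ref{res:above} need it. A simpler construction gives the following.

\begin{result}[Informal]\label{res:noclean}
Suppose that $2p\lambda^2>1-\lambda^2$. There are two states, with no clean register, that a polynomial-time model classifies from one noisy copy, and that require exponentially many Pauli shadows.
\end{result}

The values of $p$ in Results~\ref{res:below} and~\ref{res:noclean} differ by the factor $3(1+\lambda)/2\leq3$. For $p=1$, the undecided interval is $0.434\ldots<\lambda\leq0.577\ldots$

\section{Consequences for QCNN\protect\lowercase{s}}

In this section there is no clean register, so the surrogate is entirely classical once the shadows have been collected.

\subsection{Simulating the whole landscape}

Result~\ref{res:below} controls the number of shadows but not the cost of processing them. For one-dimensional QCNNs that cost is also small. Snapshots are product operators, and only $\OC(\log n)$ gates cross any cut of the chain.

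\begin{result}[Informal]\label{res:qcnn}
Suppose that $3p\lambda^2\leq1-\lambda$, and consider a one-dimensional QCNN of bounded width with noisy inputs. For any dataset of polynomial size, polynomially many Pauli shadows yield, with high probability, a polynomial-time classical surrogate with inverse-polynomial error at all parameter values simultaneously.
\end{result}

This covers tracing out- and measurement-based QCNNs, including those that use the loss flags. Since the guarantee is uniform, it holds at every point visited by any optimizer. For a Lipschitz loss, parameters that are nearly optimal for the surrogate are thus nearly optimal for the noisy-input QCNN, and conversely.

\subsection{Randomly initialized pooling layers}

A QCNN discards qubits by design, which suggests that it may supply the loss itself. Consider the tree architecture analyzed in Ref.~\cite{bermejo2024qcnn}. Each layer applies two-qubit gates to disjoint pairs and traces out one qubit per pair.

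\begin{result}[Informal]\label{res:layers}
Let the first $\ell$ layers of a tree QCNN be Haar random, and let the surviving qubits undergo $\DC_\lambda$. The rest of the model may be arbitrary and may depend on the sampled gates. If
\begin{equation}\label{eq:layers}
3\,(4/5)^{\ell}\,\lambda^2\leq1-\lambda\,,
\end{equation}
then one Pauli shadow estimates the prediction, averaged over those gates, without bias and with variance at most one.
\end{result}

Each random layer thus counts as a loss of $20\%$. For any fixed $\lambda<1$, a number of layers independent of $n$ is enough. The bodyness result of Ref.~\cite{bermejo2024qcnn} needs no noise, but it takes all layers to be random. Here the later layers can be trained by any method after the first ones have been drawn. If the trained models have average margin $\gamma$ on each state of a dataset, then $\OC(\gamma^{-2})$ shadows per state classify that dataset. This conclusion is information-theoretic, as we do not show that the estimator is efficiently computable.

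\section{Discussion}

We have determined when qubits subject to flagged loss and depolarization can be replaced by measurement outcomes in every model, clean registers included. The answer is Eq.~\eqref{eq:threshold}, and ordinary Pauli shadows attain it. Preserving entanglement is therefore not enough for a link or a memory to be useful in these tasks. Below the threshold, no choice of dataset can give the model an advantage in the variance of its predictions or in its information about the labels.

Several limitations should be kept in mind. First, Eq.~\eqref{eq:threshold} describes strong depolarization or heavy loss, and Result~\ref{res:layers} needs many random layers when the noise is weak. We make no claim about noiseless, fully trained QCNNs. Second, we compare with measurements at the source. If their readout has visibility $\eta$, the sufficient condition becomes $3p\lambda^2\leq\eta^2(1-\lambda)$. Third, the surrogate reproduces expectation values rather than output distributions, and it replaces a single passage through the noise. Repeated storage interleaved with fresh data is not covered. Fourth, computational advantages remain possible below the threshold for models that cannot be contracted efficiently. Finally, the states in Results~\ref{res:above} and~\ref{res:noclean} are engineered, and we do not show that variational training finds their classifiers.

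Two questions seem especially natural. One is to find the exact threshold without a clean register. The other is to decide whether the dichotomy between no overhead and exponential overhead holds for every noise channel.

\begin{thebibliography}{99}

\bibitem{huang2022experiments} H.-Y. Huang \textit{et al.}, Quantum advantage in learning from experiments, Science \textbf{376}, 1182 (2022).

\bibitem{huang2020predicting} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).

\bibitem{cerezo2023does} M. Cerezo \textit{et al.}, Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.

\bibitem{cong2019quantum} I. Cong, S. Choi, and M. D. Lukin, Quantum convolutional neural networks, Nat. Phys. \textbf{15}, 1273 (2019).

\bibitem{bermejo2024qcnn} P. Bermejo, P. Braccia, M. S. Rudolph, Z. Holmes, L. Cincio, and M. Cerezo, Quantum convolutional neural networks are effectively classically simulable, arXiv:2408.12739.

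\bibitem{angrisani2024classically} A. Angrisani \textit{et al.}, Classically estimating observables of noiseless quantum circuits, arXiv:2409.01706.

\bibitem{chang2026cost} S. Y. Chang, S. Thanasilp, Z. Holmes, and M. Cerezo, The cost of simulating classically tractable quantum circuits and dynamics, arXiv:2609.11847.

\bibitem{bespalova2026benchmarking} T. A. Bespalova \textit{et al.}, Benchmarking quantum convolutional neural networks and their classical surrogates on long-range strongly correlated models, arXiv:2611.00255.

\bibitem{gyurik2023limitations} C. Gyurik, R. Molteni, and V. Dunjko, Limitations of measure-first protocols in quantum machine learning, arXiv:2311.12618.

\bibitem{goldar2026adaptive} A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong, and M. B. Wakin, Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements, arXiv:2610.38922.

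\bibitem{horodecki2003entanglement} M. Horodecki, P. W. Shor, and M. B. Ruskai, Entanglement breaking channels, Rev. Math. Phys. \textbf{15}, 629 (2003).

\bibitem{werner1989quantum} R. F. Werner, Quantum states with Einstein-Podolsky-Rosen correlations admitting a hidden-variable model, Phys. Rev. A \textbf{40}, 4277 (1989).

\bibitem{wiseman2007steering} H. M. Wiseman, S. J. Jones, and A. C. Doherty, Steering, entanglement, nonlocality, and the Einstein-Podolsky-Rosen paradox, Phys. Rev. Lett. \textbf{98}, 140402 (2007).

\bibitem{quintino2016superactivation} M. T. Quintino, N. Brunner, and M. Huber, Superactivation of quantum steering, Phys. Rev. A \textbf{94}, 062123 (2016).

\bibitem{kannan2026fault} I. Kannan, H. Putterman, and J. Cotler, Fault-tolerant quantum processing of physical experiments, arXiv:2605.02057.

\bibitem{absence2026} Absence and presence of noise-robust quantum learning advantage, arXiv:2612.11662.

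\bibitem{chen2026survives} M. Chen \textit{et al.}, Quantum learning survives any memory loss short of total, arXiv:2611.34474.

\bibitem{csiszar1978broadcast} I. Csisz\'ar and J. K\"orner, Broadcast channels with confidential messages, IEEE Trans. Inf. Theory \textbf{24}, 339 (1978).

\bibitem{watanabe2012private} S. Watanabe, Private and quantum capacities of more capable and less noisy quantum channels, Phys. Rev. A \textbf{85}, 012326 (2012).

\bibitem{hirche2022contraction} C. Hirche, C. Rouz\'e, and D. Stilck Fran\c{c}a, On contraction coefficients, partial orders and approximation of capacities for quantum channels, Quantum \textbf{6}, 862 (2022).

\bibitem{belzig2024reverse} P. Belzig, L. Gao, G. Smith, and P. Wu, Reverse-type data processing inequality, arXiv:2411.19890.

\bibitem{divincenzo2002hiding} D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, Quantum data hiding, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002).

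\bibitem{lupo2016hiding} C. Lupo, M. M. Wilde, and S. Lloyd, Quantum data hiding in the presence of noise, IEEE Trans. Inf. Theory \textbf{62}, 3745 (2016).

\bibitem{kosaki1986relative} H. Kosaki, Relative entropy of states: a variational expression, J. Operator Theory \textbf{16}, 335 (1986).

\bibitem{frank2013monotonicity} R. L. Frank and E. H. Lieb, Monotonicity of a relative R\'enyi entropy, J. Math. Phys. \textbf{54}, 122201 (2013).

\bibitem{dupuis2023privacy} F. Dupuis, Privacy amplification and decoupling without smoothing, IEEE Trans. Inf. Theory \textbf{69}, 7784 (2023).

\bibitem{devetak2003classical} I. Devetak and A. Winter, Classical data compression with quantum side information, Phys. Rev. A \textbf{68}, 042301 (2003).

\bibitem{sipser1996expander} M. Sipser and D. A. Spielman, Expander codes, IEEE Trans. Inf. Theory \textbf{42}, 1710 (1996).

\end{thebibliography}

\clearpage
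\onecolumngrid
\appendix

\section*{Appendices}

Logarithms are natural, and $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. For an operator $X$ we write $|X|^2=X\ad X$. We will use the inequality $|\sum_k q_kX_k|^2\leq\sum_kq_k|X_k|^2$ for probabilities $q_k$, which follows by applying both sides to a vector.

\section{Proof of Result~\ref{res:below}}

We first isolate the property of the noise that we need and show that it is stable under tensor products. We then verify it on one qubit.

\subsection{Shadow-dominated channels}

Let $A$ be a register of qubits and $R$ a finite-dimensional reference system. For an operator $Y$ on $AR$, not necessarily Hermitian, define
\begin{equation}
Y_s=\Tr_A[Y(\widehat\rho_s\otimes\id)]\,,\qquad \SC(Y)=\sum_sM_s\otimes|Y_s|^2\,.
\end{equation}
Expanding $Y$ in Pauli operators on $A$ gives the unbiasedness identity $\sum_sM_s\otimes Y_s=Y$.

\begin{definition}\label{def:dominated}
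A channel $\VC$ with input $A$ is shadow dominated if, for every $R$ and every operator $X$ on the output of $\VC$ together with $R$,
\begin{equation}\label{eq:dominated}
\SC\big(\VC\ad(X)\big)\leq\VC\ad\big(|X|^2\big)\,.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:tensor}
If $\VC_1$ and $\VC_2$ are shadow dominated, then so is $\VC_1\otimes\VC_2$.
\end{lemma}

\begin{proof}
Let $X$ act on both outputs and on $R$, and put $Z(s_1)=(\VC_1\ad(X))_{s_1}$. Apply Eq.~\eqref{eq:dominated} to $\VC_1$, counting the output of $\VC_2$ as part of the reference. Since $\VC_2\ad$ is completely positive, we obtain
\begin{equation}
(\VC_1\ad\otimes\VC_2\ad)(|X|^2)\geq\sum_{s_1}M_{s_1}\otimes\VC_2\ad\big(|Z(s_1)|^2\big)
\geq\sum_{s_1,s_2}M_{s_1}\otimes M_{s_2}\otimes\big|\big(\VC_2\ad(Z(s_1))\big)_{s_2}\big|^2\,,
\end{equation}
where the second step is Eq.~\eqref{eq:dominated} for $\VC_2$. The right-hand side equals $\SC((\VC_1\ad\otimes\VC_2\ad)(X))$.
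\end{proof}

\begin{lemma}\label{lem:qubit}
If $3p\lambda^2\leq1-\lambda$, then $\NC$ is shadow dominated.
\end{lemma}

\begin{proof}
Write the diagonal blocks of $X$ as $X_q=\id\otimes x_0+\sum_{a=1}^3\sigma_a\otimes x_a$ on the qubit levels and $x_\perp$ on the flag. All coefficients are operators on $R$. Then
\begin{equation}
Y:=\NC\ad(X)=p\lambda\,X_q+p(1-\lambda)\,\id\otimes x_0+(1-p)\,\id\otimes x_\perp
\end{equation}
is a convex combination of three operators. The off-diagonal blocks of $X$ only add positive terms to the diagonal blocks of $|X|^2$. Also, the normalized partial trace of $|X_q|^2$ over the qubit is $|x_0|^2+\sum_a|x_a|^2$. Hence
\begin{align}
\NC\ad(|X|^2)&\geq p\lambda|X_q|^2+p(1-\lambda)\,\id\otimes\Big(|x_0|^2+\sum_a|x_a|^2\Big)+(1-p)\,\id\otimes|x_\perp|^2\nonumber\\
&\geq|Y|^2+p(1-\lambda)\,\id\otimes\sum_a|x_a|^2\,.\label{eq:model-excess}
\end{align}

Now write $Y=\id\otimes y_0+\sum_a\sigma_a\otimes y_a$, so that $y_a=p\lambda x_a$ for $a=1,2,3$. The six outcomes have $M_s=(\id\pm\sigma_a)/6$ and $Y_s=y_0\pm3y_a$. Therefore
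\begin{align}
\SC(Y)&=\id\otimes|y_0|^2+\sum_a\sigma_a\otimes(y_0\ad y_a+y_a\ad y_0)+3\,\id\otimes\sum_a|y_a|^2\nonumber\\
&=|Y|^2-\Big|\sum_a\sigma_a\otimes y_a\Big|^2+3\,\id\otimes\sum_a|y_a|^2
\;\leq\;|Y|^2+3p^2\lambda^2\,\id\otimes\sum_a|x_a|^2\,.\label{eq:shadow-excess}
\end{align}
Comparing Eqs.~\eqref{eq:model-excess} and~\eqref{eq:shadow-excess} proves the lemma.
\end{proof}

For a readout with visibility $\eta$, one takes $M_s=(\id\pm\eta\sigma_a)/6$ and $Y_s=y_0\pm3y_a/\eta$. This only replaces the factor $3$ in Eq.~\eqref{eq:shadow-excess} by $3/\eta^2$, which gives the condition quoted in the Discussion.

\subsection{Variance and relative entropy}

Let $\MC(\rho)=\sum_s\dya{s}\otimes\Tr_A[(M_s\otimes\id)\rho]$ be the joint state of the shadow and the clean register. We write $D$ for the quantum relative entropy.

\begin{theorem}\label{thm:below}
Let $3p\lambda^2\leq1-\lambda$ and $\VC=\NC^{\otimes n}$. For all states $\rho,\rho'$ on $AB$ the following hold.

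(i) Let $X$ be a Hermitian operator on the output of $\VC$ and $B$. Take a Pauli shadow $s$ of $A$, measure $(\VC\ad(X))_s$ on $B$, and call the outcome $\widehat o$. Then
\begin{equation}
\E[\widehat o\,]=\Tr[X\VC(\rho)]\,,\qquad \E[\widehat o^{\,2}]\leq\Tr[X^2\VC(\rho)]\,.
\end{equation}

(ii) $D(\MC(\rho)\|\MC(\rho'))\geq D(\VC(\rho)\|\VC(\rho'))$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tensor} and~\ref{lem:qubit}, $\VC$ is shadow dominated. With $Y=\VC\ad(X)$, the first two moments of $\widehat o$ are $\Tr[\rho Y]$ and $\Tr[\rho\,\SC(Y)]$. This proves (i).

For (ii) we follow Kosaki's variational approach to monotonicity~\cite{kosaki1986relative}. For any states $\tau,\tau'$,
\begin{equation}\label{eq:kosaki}
D(\tau\|\tau')=\int_0^\infty\Big(\frac1{1+w}-g_w(\tau,\tau')\Big)\frac{dw}{w}\,,\qquad
g_w(\tau,\tau')=\min_Z\Big(\Tr\big[\tau|\id-Z|^2\big]+\frac1w\Tr\big[\tau'|Z\ad|^2\big]\Big)\,.
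\end{equation}
To check this, let $(r_i,\ket{u_i})$ and $(r'_j,\ket{v_j})$ be the eigenvalues and eigenvectors of $\tau$ and $\tau'$. Minimizing over each entry $\bra{v_j}Z\ket{u_i}$ gives $g_w=\sum_{ij}|\langle v_j|u_i\rangle|^2r_ir'_j/(wr_i+r'_j)$. The integral then equals $\sum_{ij}|\langle v_j|u_i\rangle|^2r_i\log(r_i/r'_j)$.

The linear map $\Lambda(Z)=\sum_s\dya{s}\otimes(\VC\ad(Z))_s$ preserves the identity and adjoints. By Eq.~\eqref{eq:dominated}, it satisfies $\Tr[\MC(\rho)|\Lambda(Z)|^2]\leq\Tr[\VC(\rho)|Z|^2]$ for every state $\rho$ and every $Z$. Apply this to $(\rho,\id-Z)$ and to $(\rho',Z\ad)$. We get $g_w(\MC(\rho),\MC(\rho'))\leq g_w(\VC(\rho),\VC(\rho'))$, and (ii) follows from Eq.~\eqref{eq:kosaki}.
\end{proof}

To obtain Result~\ref{res:below}, take $X=\Phi_{\thv}\ad(O)$ and use the Kadison--Schwarz inequality $X^2\leq\Phi_{\thv}\ad(O^2)$. The mutual information with a label is the average relative entropy between the state given the label and the mean state, so its comparison follows from (ii).

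\section{Proof of Result~\ref{res:above}}

In this section we prove the following theorem.

\begin{theorem}\label{thm:above}
Let $3p\lambda^2>1-\lambda$. There is $b=b(p,\lambda)>0$ such that, for all large $n$, there are states $\rho_+,\rho_-$ on $AB$ with these properties. The register $A$ has $n$ qubits, $B$ has $\OC(n)$ qubits, and both states are separable between $A$ and $B$. Moreover:

(i) Measurements on blocks of constant size, followed by polynomial-time classical processing, recover $y$ from one copy of $\NC^{\otimes n}(\rho_y)$ with error at most $e^{-bn}$.

(ii) For uniformly random $y$, every measure-first protocol acting on $\rho_y^{\otimes N}$ outputs $y$ with probability at most $1/2+Ne^{-bn}$.
\end{theorem}

\subsection{From an information gap to a classification task}

For $1<\alpha\leq2$, define the sandwiched R\'enyi quantity
\begin{equation}
Q_\alpha(\tau\|\omega)=\Tr\Big[\big(\omega^{\frac{1-\alpha}{2\alpha}}\,\tau\,\omega^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big]\,.
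\end{equation}
It satisfies $Q_\alpha(\kappa\tau\|\kappa\omega)=\kappa\,Q_\alpha(\tau\|\omega)$ for $\kappa>0$. It does not increase when the same channel is applied to both positive operators~\cite{frank2013monotonicity}. If $\ev\in\{\pm1\}^n$ is uniform and a system $E$ is in the state $\tau_{\ev}$, we put
\begin{equation}\label{eq:renyi}
H_\alpha(\ev|E)=\sup_\omega\frac{1}{1-\alpha}\log\sum_{\ev}Q_\alpha(2^{-n}\tau_{\ev}\|\omega)\,,
\end{equation}
where $\omega$ ranges over states whose support contains those of the $\tau_{\ev}$. We use three known results.

\begin{enumerate}
\item \textit{Privacy amplification}~\cite{dupuis2023privacy}. Let $h$ be a random one-bit function whose values are uniform and pairwise independent. On average over $h$, the joint state of $h(\ev)$ and $E$ is within trace norm $2\exp[-\frac{\alpha-1}{\alpha}(H_\alpha(\ev|E)-\log2)]$ of the state in which the bit is uniform and independent of $E$.
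\item \textit{Compression with quantum side information}~\cite{devetak2003classical}. Suppose that each of a sequence of independent uniform signs comes with its own quantum system, produced by a fixed channel and having mutual information $\chi$ with that sign. For all $\gamma,\zeta>0$ there is a block length $n_0$ and a function of $n_0$ signs, with at most $n_0(\log2-\chi+\gamma)/\log2$ output bits, with the following property. Its value and the $n_0$ systems allow the signs to be recovered with error at most $\zeta$.
\item \textit{High-rate codes}~\cite{sipser1996expander}. For every $\gamma>0$ there is $\zeta>0$ such that, for large $n$, at most $\gamma n/\log2$ parity bits suffice to correct any $2\zeta n$ errors in the resulting codeword of an $n$-bit message, in polynomial time.
\end{enumerate}

These combine in the usual way, by information reconciliation followed by privacy amplification.

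\begin{lemma}\label{lem:hash}
Fix $\alpha\in(1,2]$ and $0\leq\beta<\chi$. Suppose that a receiver holds, for each sign $e_j$, a system as in item 2 with mutual information $\chi$. For all large multiples $n$ of a constant $n_0$, there is a random classical record of $\OC(n)$ bits, depending only on $\ev$ and a label $y$, with the following properties. The receiver recovers $y$ from the record with error $e^{-\Omega(n)}$, using measurements on $n_0$ systems at a time and polynomial-time classical processing. For any system $E$ with $H_\alpha(\ev|E)\geq n(\log2-\beta)$, the joint states of $E$ and the record for $y=\pm1$ are within trace norm $e^{-\Omega(n)}$, uniformly in $E$.
\end{lemma}

\begin{proof}
Let $\gamma=(\chi-\beta)/4$. Choose $\zeta$ by item 3, and then $n_0$ by item 2. Let $C(\ev)$ consist of the compressed values of all blocks of $n_0$ signs, together with the parity bits of $\ev$. Its length $m$ satisfies $m\log2\leq n(\log2-\chi+2\gamma)$. View $\ev$ as a bit string and let $h$ be a uniformly random affine function to one bit. The record is
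\begin{equation}
\big(\,C(\ev),\ h,\ y\,(-1)^{h(\ev)}\,\big)\,.
\end{equation}
The receiver decodes the blocks separately. They fail independently, each with probability at most $\zeta$. Except with probability $e^{-\Omega(n)}$, at most $2\zeta n$ signs are wrong. The parity bits then determine $\ev$, and hence $y$.

Replacing $\omega$ by $\omega\otimes\id/2^m$ in Eq.~\eqref{eq:renyi} shows that $H_\alpha(\ev|EC)\geq H_\alpha(\ev|E)-m\log2\geq2\gamma n$. By item 1, $h(\ev)$ is exponentially close to being uniform and independent of $(E,C,h)$. Such a bit masks $y$ completely, which proves the second claim.
\end{proof}

\subsection{A single site}

Let $G=\Cb^3\oplus\Cb\ket{*}$ be a four-level system. Define the isometry $J:\Cb^2\to\Cb^2\otimes\Cb^3$ and the states $\mu_u$ by
\begin{equation}
J=\frac1{\sqrt3}\sum_{a=1}^3\sigma_a\otimes\ket a\,,\qquad
\mu_u=u\,\frac{\id-JJ\ad}{4}+(1-u)\frac{\id}{6}\,,\qquad 0\leq u\leq1\,.
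\end{equation}
Since $JJ\ad=\frac13\sum_{a,a'}\sigma_a\sigma_{a'}\otimes\ket a\bra{a'}$, both marginals of $\mu_u$ are maximally mixed. Regard $\Cb^3$ as the spin-one representation. Then the range of $J$ has total spin $1/2$, and its complement has total spin $3/2$. The complement contains the product vector $\ket0\otimes(\ket1+i\ket2)$, because $(\sigma_1+i\sigma_2)\ket0=0$. Averaging the corresponding state over joint rotations gives $\mu_1$ by Schur's lemma. So $\mu_1$ is separable.

Fix $u<1$ such that
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{3p\lambda^2}{1-u\lambda}>1\,.
\end{equation}
For small $\kappa,c>0$ and a real number $e$, define an operator on $\Cb^2\otimes G=(\Cb^2\otimes\Cb^3)\oplus(\Cb^2\otimes\ket*)$ by
\begin{equation}\label{eq:site}
\Omega_e=\frac1{1+\kappa}\begin{pmatrix}\mu_u&\frac12\,e\,c\sqrt\kappa\,J\\[3pt] \frac12\,e\,c\sqrt\kappa\,J\ad&\frac\kappa2\,\id\end{pmatrix}.
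\end{equation}

\begin{lemma}\label{lem:site}
For fixed $\kappa$ and sufficiently small $c$:

(a) $\Omega_{-1},\Omega_0,\Omega_1$ are positive definite states, separable between the qubit and $G$.

(b) $\bra\psi\Omega_{\pm1/c}\ket\psi\geq0$ as an operator on $G$, for every qubit vector $\ket\psi$.

(c) The lower diagonal block of $\Omega_0$ is $\kappa$ times the partial trace over $\Cb^3$ of the upper one.
\end{lemma}

\begin{proof}
The state $\Omega_0$ is a separable positive operator plus a positive multiple of the identity. It is thus an interior point of the set of separable states, which gives (a). Part (c) is the identity $\Tr_{\Cb^3}\mu_u=\id/2$.

For (b), let $\ket\psi$ be a unit vector with Bloch vector $v\in\mathbb R^3\subset\Cb^3$. Then $\bra\psi J\ket\psi=v/\sqrt3$. The matrix $\bra\psi JJ\ad\ket\psi$ has entries $(\delta_{aa'}+i\sum_k\epsilon_{aa'k}v_k)/3$, so it maps $v$ to $v/3$. Hence the positive definite matrix $\bra\psi\mu_u\ket\psi$ maps $v$ to $v/6$. The Schur complement of this block in $(1+\kappa)\bra\psi\Omega_{\pm1/c}\ket\psi$ is $\frac\kappa2-\frac\kappa4\cdot\frac13\cdot6=0$, which proves (b).
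\end{proof}

\begin{lemma}\label{lem:holevo}
Let $\chi$ be the mutual information between a uniform sign $e$ and the state $\NC(\Omega_e)$, where the noise acts only on the qubit. Then
\begin{equation}\label{eq:chi}
\lim_{\kappa\to0}\,\lim_{c\to0}\,\frac{\chi}{c^2\kappa\log(1/\kappa)}=\Gamma\,.
\end{equation}
\end{lemma}

\begin{proof}
When the qubit is lost, the state does not depend on $e$, because the Pauli matrices are traceless. When it arrives, depolarization replaces $\mu_u$ by $\mu_{u\lambda}$ and $J$ by $\lambda J$. We have $\mu_{u\lambda}J=aJ$ with $a=(1-u\lambda)/6$. The part of the state that depends on $e$ therefore consists of two copies of
\begin{equation}
\frac{p}{1+\kappa}\begin{pmatrix}a&ed\\ ed&\kappa/2\end{pmatrix},\qquad d=\frac{\lambda c\sqrt\kappa}{2}\,.
\end{equation}
Take $\kappa<2a$. The off-diagonal entries move the eigenvalues $a$ and $\kappa/2$ of this $2\times2$ matrix apart, each by $d^2/(a-\kappa/2)+\OC(c^4)$. The mutual information is the resulting decrease in entropy,
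\begin{equation}
\chi=\frac{2p}{1+\kappa}\cdot\frac{\lambda^2c^2\kappa}{4}\cdot\frac{\log(2a/\kappa)}{a-\kappa/2}+\OC(c^4)\,,
\end{equation}
where the implicit constant depends on $\kappa$. The limit in Eq.~\eqref{eq:chi} is thus $p\lambda^2/(2a)=\Gamma$.
\end{proof}

\subsection{Collective measurements}

We now show that, in the same normalization, no measurement obtains more than $1$ per site. We first need a matrix inequality.

\begin{lemma}\label{lem:matrix}
Let $t,c,z\in(0,1)$ and $\alpha=1+t$. Let $g=g_0\oplus g_1$ be positive definite. Let $W$ be Hermitian and block off-diagonal, with $g\pm W/c\geq0$. Then
\begin{equation}
\Tr[(g\pm W)^\alpha]\leq\Tr[g^\alpha]+\frac{t\alpha c^2}{(1-c)^2}\,\big(1+\log(1/z)\big)\Big(z^{-t}\Tr[g_1^\alpha]+z\Tr[g_0^\alpha]\Big)\,.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the plus sign. Put $F(v)=\Tr[(g+vW)^\alpha]$ for $v\in[0,1]$. Since $W$ is off-diagonal, $F'(0)=\alpha\Tr[g^tW]=0$. The representation $x^t=\frac{\sin\pi t}{\pi}\int_0^\infty w^{t-1}\frac{x}{x+w}\,dw$ gives
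\begin{equation}
F''(v)=\alpha\,\frac{\sin\pi t}{\pi}\int_0^\infty w^t\,\Tr\big[W(g+vW+w)^{-1}W(g+vW+w)^{-1}\big]\,dw\,.
\end{equation}
We have $g+vW+w\geq(1-c)(g+w)$, and $\Tr[WTWT]$ is increasing in $T\geq0$. Thus $F''(v)\leq(1-c)^{-2}F''(0)$.

Let $x_j$ and $y_i$ be the eigenvalues of $g_0$ and $g_1$. The hypothesis on $W$ says that its lower block is $g_1^{1/2}Kg_0^{1/2}$ with $\|K\|\leq c$. Evaluating $F''(0)$ in the eigenbasis and using Taylor's theorem, we find
\begin{equation}\label{eq:taylor}
F(1)-F(0)\leq\frac{\alpha}{(1-c)^2}\sum_{i,j}|K_{ij}|^2\,x_jy_i\,\frac{x_j^t-y_i^t}{x_j-y_i}\,,
\end{equation}
where the quotient is defined by continuity at $x_j=y_i$. With $L=1+\log(1/z)$, we claim that for all $x,y>0$
\begin{equation}\label{eq:scalar}
xy\,\frac{x^t-y^t}{x-y}\leq tL\,\big(z^{-t}y^\alpha+z\,x^\alpha\big)\,.
\end{equation}
By homogeneity we can take $x=1$. If $y\geq1$, concavity of $y^t$ bounds the left-hand side by $ty\leq ty^\alpha$. If $y<1$, the inequalities $1-y^t\leq t\log(1/y)$ and $y\log(1/y)\leq1-y$ bound it by $ty(1+\log(1/y))$. For $z\leq y<1$ this is at most $tLy\leq tLz^{-t}y^\alpha$. For $y<z$ it is at most $tLz$, since $y(1+\log(1/y))$ increases on $(0,1)$. This proves Eq.~\eqref{eq:scalar}.

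Every row sum and every column sum of $|K_{ij}|^2$ is at most $c^2$. Inserting Eq.~\eqref{eq:scalar} into Eq.~\eqref{eq:taylor} therefore finishes the proof.
\end{proof}

\begin{lemma}\label{lem:collective}
Let $c<1$ be small enough for Lemma~\ref{lem:site}, let $t,z\in(0,1)$, and put $\alpha=1+t$. Prepare $\bigotimes_{j=1}^n\Omega_{e_j}$ with uniform signs and apply any measurement to the $n$ qubits. Let $E$ consist of the outcome and the $n$ systems $G$. Then
\begin{equation}\label{eq:beta}
H_\alpha(\ev|E)\geq n(\log2-\beta)\,,\qquad \beta=\frac{\alpha c^2}{(1-c)^2}\,\big(1+\log(1/z)\big)\big(z^{-t}\kappa+z\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix a nonzero measurement operator $T\geq0$ on the qubits. For $\ev\in\mathbb R^n$ let
\begin{equation}
\tau_{\ev}=\Tr_A\Big[(T\otimes\id)\bigotimes_j\Omega_{e_j}\Big]\,,\qquad\omega=\tau_{(0,\dots,0)}\,.
\end{equation}
Fix the signs, and let $\tau^{(k)}=\tau_{(e_1,\dots,e_k,0,\dots,0)}$. These operators are positive definite by Lemma~\ref{lem:site}(a). We will show that
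\begin{equation}\label{eq:step}
Q_\alpha(\tau^{(k)}\|\omega)\leq(1+t\beta)\,Q_\alpha(\tau^{(k-1)}\|\omega)\,.
\end{equation}

Split all operators into blocks $0$ and $1$, according to whether the $k$-th system $G$ is in $\Cb^3$ or in $\ket*$. Both $\omega=\omega_0\oplus\omega_1$ and $\tau^{(k-1)}=\tau_0\oplus\tau_1$ are block diagonal. Moreover, $\tau^{(k)}=\tau^{(k-1)}+e_k\Delta$ with $\Delta$ off-diagonal.

We first claim that $\tau^{(k-1)}\pm\Delta/c\geq0$. This operator arises by placing $\Omega_{\pm1/c}$ at site $k$. The joint state of the other sites is separable, so it is a mixture of products $\varphi\otimes\varphi'$ of a state of their qubits and a state of their systems $G$. Contracting $T$ with $\varphi$ leaves a positive operator on qubit $k$. Contracting that operator with $\Omega_{\pm1/c}$ gives a positive operator by Lemma~\ref{lem:site}(b). Its tensor product with $\varphi'$ is positive, and the claim follows.

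Now conjugate by the block-diagonal operator $\omega^{-t/2\alpha}$. This maps $\tau^{(k-1)}$ to some $g=g_0\oplus g_1$ and $\Delta$ to some off-diagonal $W$, with $g\pm W/c\geq0$. By Lemma~\ref{lem:site}(c), $\tau_1=\kappa\Tr_{\Cb^3}\tau_0$ and $\omega_1=\kappa\Tr_{\Cb^3}\omega_0$, where the partial trace is at site $k$. Monotonicity of $Q_\alpha$ gives
\begin{equation}
\Tr[g_1^\alpha]=Q_\alpha(\tau_1\|\omega_1)\leq\kappa\,Q_\alpha(\tau_0\|\omega_0)=\kappa\Tr[g_0^\alpha]\,.
\end{equation}
Lemma~\ref{lem:matrix} now yields Eq.~\eqref{eq:step}.

Iterating, $Q_\alpha(\tau_{\ev}\|\omega)\leq e^{nt\beta}\Tr\omega$ for all signs. The operators $\omega$ belonging to the different outcomes form a normalized state of $E$, and $Q_\alpha$ is additive over outcomes. With this state in Eq.~\eqref{eq:renyi}, the sum over $\ev$ is at most $2^n2^{-n\alpha}e^{nt\beta}$. This is the claimed bound.
\end{proof}

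\subsection{Proof of Theorem~\ref{thm:above}}

\begin{proof}
Take $z=\kappa/\log(1/\kappa)$ in Eq.~\eqref{eq:beta}. Then
\begin{equation}
\lim_{\kappa\to0}\,\lim_{c\to0}\,\lim_{t\to0}\,\frac{\beta}{c^2\kappa\log(1/\kappa)}=1<\Gamma\,.
\end{equation}
By Lemma~\ref{lem:holevo}, we can choose $\kappa$, then $c$, then $t$, all independent of $n$, so that Lemma~\ref{lem:site} holds and $\beta<\chi$.

To prepare $\rho_y$, draw uniform signs, prepare $\bigotimes_j\Omega_{e_j}$, and generate the record of Lemma~\ref{lem:hash}. Put the qubits in $A$, and put the systems $G$ and the record in $B$. If $n$ is not a multiple of $n_0$, leave fewer than $n_0$ qubits in a fixed state. Both states are separable by Lemma~\ref{lem:site}(a). Part (i) follows from Lemma~\ref{lem:hash}.

By Lemmas~\ref{lem:hash} and~\ref{lem:collective}, every measurement channel $\mathcal T$ on $A$ satisfies
\begin{equation}\label{eq:onecopy}
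\|\mathcal T(\rho_+-\rho_-)\|_1\leq e^{-bn}
\end{equation}
for some $b>0$ and all large $n$. For $N$ copies, write
\begin{equation}
\rho_+^{\otimes N}-\rho_-^{\otimes N}=\sum_{j=1}^N\rho_+^{\otimes(j-1)}\otimes(\rho_+-\rho_-)\otimes\rho_-^{\otimes(N-j)}\,.
\end{equation}
In the $j$-th term, the other copies are a mixture of products between their $A$ and $B$ registers. For each such product, a joint measurement of all the $A$ registers reduces to a measurement of the $j$-th one, and the other $B$ registers are in a fixed state. After the measurement, each term thus has trace norm at most $e^{-bn}$ by Eq.~\eqref{eq:onecopy}. Summing over $j$ and applying the Helstrom bound proves (ii).
\end{proof}

\section{Proof of Result~\ref{res:noclean}}

\begin{theorem}
Let $2p\lambda^2>1-\lambda^2$. There are two states on $\Theta(n)$ qubits, all exposed to $\NC$, that a polynomial-time model classifies from one copy with error $e^{-\Omega(n)}$. Classifying them with probability $2/3$ requires $e^{\Omega(n)}$ noiseless Pauli shadows.
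\end{theorem}

\begin{proof}
Let $v=(1,1,1)/\sqrt3$, and encode a sign $e$ in the qubit state with Bloch vector $(r+ec)v$, where $0<r<1$ and $c$ is small. After the noise, the states for the two signs commute. Their mutual information $\chi$ with the sign, and the mutual information $I$ between the sign and a noiseless Pauli shadow, are
\begin{equation}
\chi=\frac{c^2}{2}\,\frac{p\lambda^2}{1-\lambda^2r^2}+\OC(c^4)\,,\qquad I=\frac{c^2}{2}\,\frac{1}{3-r^2}+\OC(c^4)\,.
\end{equation}
For the second formula, note that in each Pauli basis the outcome has mean $(r+ec)/\sqrt3$. By the hypothesis, $\chi>I$ when $r$ is close to one and $c$ is then taken small.

Fix $\beta\in(I,\chi)$. For $\alpha>1$ close to one, the R\'enyi divergence between the joint law of a sign and its shadow and the product of their marginals is at most $\beta$. This divergence is additive over independent sites. So the shadow $E$ of $n$ such qubits satisfies $H_\alpha(\ev|E)\geq n(\log2-\beta)$, and Lemma~\ref{lem:hash} applies.

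It remains to send the record through the noise. Encode it with a code as in item 3 above, and write each bit in the computational basis a sufficiently large constant number of times. This uses $\OC(n)$ qubits. Since $p\lambda>0$, majority votes followed by decoding recover the record with error $e^{-\Omega(n)}$. The shadow of these additional qubits is a random function of the record, so it reveals no more than the record does. The two distributions of a single shadow are therefore exponentially close, and total variation distance is subadditive over independent copies.
\end{proof}

\section{Proofs of Results~\ref{res:qcnn} and~\ref{res:layers}}

\subsection{One-dimensional QCNNs}

By a one-dimensional QCNN of bounded width we mean a circuit on a chain of sites of bounded dimension, with $\OC(\log n)$ layers. Each layer has bounded depth, consists of channels acting on neighboring surviving sites, and then discards some sites. A measurement that controls a neighboring gate is such a channel. The final observable acts on $\OC(1)$ sites. We assume that there are $P=\mathrm{poly}(n)$ parameters in a bounded interval, and that the local channels are efficiently computable, $\mathrm{poly}(n)$-Lipschitz functions of them.

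\begin{theorem}
Let $3p\lambda^2\leq1-\lambda$, let $\rho_1,\dots,\rho_N$ be arbitrary $n$-qubit states, and let $\varepsilon,\delta\in(0,1/2)$. From
\begin{equation}
K=\OC\Big(\varepsilon^{-2}\big(P\log(n/\varepsilon)+\log(N/\delta)\big)\Big)
\end{equation}
Pauli shadows of each state, one can construct functions $\widehat f_i(\thv)$, each computable in time $\mathrm{poly}(n,K)$, such that with probability at least $1-\delta$
\begin{equation}
|\widehat f_i(\thv)-f_{\thv}(\rho_i)|\leq\varepsilon\qquad\text{for all $i$ and all $\thv$}\,.
\end{equation}
\end{theorem}

\begin{proof}
Choose a grid of $(n/\varepsilon)^{\OC(P)}$ parameter vectors such that rounding to the grid changes the prediction on any state by at most $\varepsilon/3$. Given $\thv$, round it, and output a median of means of the numbers $f_{\thv}(\widehat\rho_s)$ at the rounded point. By Theorem~\ref{thm:below}, these are unbiased and have variance at most one. A mean of $\lceil36/\varepsilon^2\rceil$ of them is thus within $\varepsilon/3$ of its expectation with probability at least $3/4$. The median of $k$ such means fails with probability at most $e^{-k/8}$. A union bound over the grid and the states gives the stated $K$.

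To compute $f_{\thv}(\widehat\rho_s)$, note that $\NC^{\otimes n}(\widehat\rho_s)$ is a product operator. Each cut of the chain is crossed by $\OC(1)$ local channels per layer, each of bounded operator Schmidt rank. The network can therefore be contracted from left to right with bond dimension $2^{\OC(\log n)}=\mathrm{poly}(n)$. Polynomially many bits of precision keep the numerical error below $\varepsilon/3$.
\end{proof}

\subsection{Random pooling layers}

Let $\ell\geq1$ and $n=2^\ell m$. Let $\Phi_U$ be the channel from $n$ to $m$ qubits given by the first $\ell$ layers of a tree QCNN, where $U$ is the list of independent Haar random two-qubit gates.

\begin{theorem}
Suppose that $3(4/5)^\ell\lambda^2\leq1-\lambda$. Let $O(U)$ be any measurable family of Hermitian operators on $m$ qubits with $\|O(U)\|\leq1$. There is a real function $\widehat o$ of one Pauli shadow such that, for every $n$-qubit state $\rho$,
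\begin{equation}
\E[\widehat o\,]=\E_U\Tr\big[O(U)\,\DC_\lambda^{\otimes m}(\Phi_U(\rho))\big]\,,\qquad\E[\widehat o^{\,2}]\leq1\,.
\end{equation}
\end{theorem}

\begin{proof}
Regard $U$ as a classical output of the channel. Operators on the output are then bounded measurable functions $X(U)$, and $\VC\ad(X)=\E_U\Phi_U\ad(\DC_\lambda^{\otimes m}(X(U)))$. This channel is a tensor product over $m$ blocks. The proof of Lemma~\ref{lem:tensor} still applies, with its first inequality used at each fixed value of the second block's gates. By the proof of Theorem~\ref{thm:below}(i), it is therefore enough to show that one block is shadow dominated. So let $m=1$.

\textit{The model's variance.} Write $X(U)=\id\otimes x_0(U)+\sum_a\sigma_a\otimes x_a(U)$, and put $Y=\VC\ad(X)$ and $\Xi=\id\otimes\sum_a\E_U|x_a(U)|^2$. The map $\Phi_U\ad$ preserves products and adjoints. As in Eq.~\eqref{eq:model-excess},
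\begin{equation}\label{eq:block-model}
\VC\ad(|X|^2)=\lambda\,\E_U\big|\Phi_U\ad(X(U))\big|^2+(1-\lambda)\,\id\otimes\E_U|x_0(U)|^2+(1-\lambda)\,\Xi\;\geq\;|Y|^2+(1-\lambda)\,\Xi\,.
\end{equation}

\textit{Pauli coefficients.} Expand $\Phi_U\ad(\sigma_a)=\sum_{P\neq\id}c_{aP}(U)P$ in Pauli strings. In second moments, a Haar random two-qubit gate sends a non-identity Pauli to a uniformly random one among the $15$, with no cross terms. Consequently
\begin{equation}
\sum_a\E_U[c_{aP}\,c_{aP'}]=3w_P\,\delta_{PP'}\,,\qquad w_P=3^{-|P|}\,\pi(\supp P)\,,
\end{equation}
where $|P|$ is the bodyness and $\pi$ is a probability distribution on the nonempty sets of input qubits. Of the $15$ Paulis, $12$ act on a given input of the gate. Each input qubit therefore belongs to a set drawn from $\pi$ with probability $q=(4/5)^\ell$. Writing $Y=\id\otimes y_0+\sum_{P\neq\id}P\otimes y_P$, we have $y_P=\lambda\sum_a\E_U[c_{aP}x_a]$. Bessel's inequality, applied to each vector of the reference, gives
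\begin{equation}\label{eq:bessel}
\id\otimes\sum_{P\neq\id}\frac{|y_P|^2}{w_P}\leq3\lambda^2\,\Xi\,.
\end{equation}

\textit{The shadow's variance.} Let $b$ be the uniformly random list of measurement bases. For a nonempty set $S$, let $b_S$ be the Pauli string that equals $b$ on $S$ and the identity elsewhere. Define
\begin{equation}
F_S(b)=3^{|S|}\,b_S\otimes y_{b_S}\,,\qquad F(b)=\id\otimes y_0+\sum_{S\neq\emptyset}F_S(b)\,.
\end{equation}
Then $F(b)=\sum_s\dya{s}\otimes Y_s$, where $s$ runs over the eigenbasis of $b$. Hence $\E_bF=Y$ and $\E_b|F|^2=\SC(Y)$.

Let $F=\sum_TF^{T}$ be the Hoeffding decomposition in the independent coordinates of $b$. Its terms are orthogonal, $F^\emptyset=Y$, and $F^T=\sum_{S\supseteq T}F_S^T$ for $T\neq\emptyset$. For such $T$ we have $\sum_{S\supseteq T}\pi(S)\leq q$. The Cauchy--Schwarz inequality now gives
\begin{equation}
\SC(Y)-|Y|^2=\sum_{T\neq\emptyset}\E_b|F^T|^2
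\leq q\sum_{T\neq\emptyset}\sum_{S\supseteq T}\frac{\E_b|F_S^T|^2}{\pi(S)}
\leq q\sum_{S\neq\emptyset}\frac{\E_b|F_S|^2}{\pi(S)}
=q\,\id\otimes\sum_{P\neq\id}\frac{|y_P|^2}{w_P}\,.
\end{equation}
By Eq.~\eqref{eq:bessel}, this is at most $3q\lambda^2\,\Xi\leq(1-\lambda)\,\Xi$. Together with Eq.~\eqref{eq:block-model}, this proves Eq.~\eqref{eq:dominated} for one block.
\end{proof}

\end{document}
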